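# A SHORT PROOF OF THE SHARP BOUNDS FOR CONDITIONAL-VARIANCE ESTIMATION IN DIFFUSION REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovering a conditional variance from $M$ diffusion samples has minimax RMSE of order $e^{\delta}B^{2/q}(\kappa+M^{-1})^{(q-2)/q}$, as shown by Anonymous (2027). Here $B$ bounds a pairwise $q$-moment of the target, $\kappa\le1/4$ bounds the KL divergence from target to model, and $\delta$ is the stopping time. We give a shorter, self-contained proof of both halves of this result. For the upper bound, bias and standard deviation are placed in a single model expectation, which is moved to the target by one one-sided inequality. For the lower bound, a single pair of instances produces $\kappa+M^{-1}$ directly. No Hellinger estimate or Hoeffding decomposition is needed, and no assumption is added. The constants are $5$ and $1/64$ for all $2<q\le4$.

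## 1 INTRODUCTION

A conditional diffusion model gives access to $v_0(x)=\mathrm{Var}(Y\mid X=x)$ through samples from an approximate law. That law can be close to the target in KL divergence and still have arbitrarily large variance. Anonymous (2027), called the source paper below, shows that the clipped pairwise estimator of Ke et al. (2019) overcomes this difficulty at the best possible rate. Its main result consists of an upper bound (Theorem 1 there) and a matching minimax lower bound (Theorem 2 there).

The only earlier proof we know is that of the source paper, and it splits each bound in two. The upper bound transfers the mean and the second moment of the clipped kernel separately, using two Hellinger inequalities, and then recombines bias and variance. Bernstein-type transportation inequalities (Talebi & Maillard, 2018) offer a related way to make these transfers. The lower bound has one argument for sampling error and another for mismatch. This division is common in robust estimation (see, for example, Ma et al., 2024, Section 3.1.2).

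We remove both splits. The RMSE is bounded by an affine function of the law of a model pair *before* any change of measure, so only one test function has to be transferred, in only one direction. For the lower bound, we place three laws on a path at positions $0$, $\kappa$, and $\kappa+M^{-1}$. The KL budget pays for the first step, and the second step is too short for $M$ samples to detect reliably.

The individual tools are known, and the contribution is the shorter route. Lemma 1 follows from either the Hellinger or the reverse-KL inequality in Ohnishi & Honorio (2021, Table 1), which come from the variational formula of Nguyen et al. (2010). We prove it directly. Counting overlapping pairs goes back to Hoeffding (1948). Integrating a pointwise envelope against a moment constraint is in the style of Catoni (2012); see also van Parys & Zwart (2026). The lower bound uses Le Cam's two-point method (Tsybakov, 2009) with rare distant atoms, as in Devroye et al. (2016). The three-point laws, their scaling, and the two elementary truncation estimates are taken from the source paper.

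## 2 THE MODEL AND THE ESTIMATOR

### 2.1 Target and Model Laws

Fix $\delta>0$. For a law $G$ on $\mathbb R$, let $\mathsf SG$ be its Ornstein–Uhlenbeck (OU) image at time $\delta$, that is, the law of

$$e^{-\delta/2}Y+\sqrt{1-e^{-\delta}}\,\xi,\qquad Y\sim G,\quad \xi\sim\mathcal N(0,1)\ \text{independent}.$$

We hold the fitted model and the covariate $x$ fixed and usually omit $x$. Let $P_0$ be the conditional law of the response, $v_0=\mathrm{Var}(P_0)$, and $P=\mathsf SP_0$. The sampler's output law $Q$ may be any probability law on $\mathbb R$.

For independent $Z,Z'\sim P$, put $m_q(P)=\mathbb E|Z-Z'|^q$. If this is finite for some $q>2$, Fubini's theorem shows that $P$, and hence $P_0$, has a finite $q$th moment. In that case

$$\mathrm{Var}(P)=\tfrac12\mathbb E(Z-Z')^2,\qquad v_0=e^\delta\,\mathrm{Var}(P)-(e^\delta-1).\tag{1}$$

### 2.2 The Clipped Pairwise Estimator

Given $R>0$ and $M\ge2$ independent samples $\widehat Y_1,\dots,\widehat Y_M$ from $Q$, the estimator is

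$$\widehat C_R=\binom M2^{-1}\sum_{i<j}\tfrac12\min\{(\widehat Y_i-\widehat Y_j)^2,R^2\},\qquad \widehat v_R=\max\{e^\delta\widehat C_R-(e^\delta-1),\,0\}.\tag{2}$$

We write $\|F\|_Q=(\mathbb E_{Q^{\otimes M}}F^2)^{1/2}$ for a function $F$ of the samples, and $\mu[f]=\int f\,\mathrm d\mu$.

## 3 FROM MODEL EXPECTATIONS TO TARGET EXPECTATIONS

The upper bound uses the KL budget once, through the following consequence of $\log z\le z-1$.

**Lemma 1** (One-sided change of measure). *Let $\mu,\nu$ be probability measures on the same space, and let $g$ be bounded and measurable with $\sup g<1$. Then*

$$\nu[g]\le\mu\Big[\frac g{1-g}\Big]+\mathrm{KL}(\mu\|\nu).\tag{3}$$

Proof in Appendix A.1.

Since $g/(1-g)=g+g^2/(1-g)$, changing measure costs the divergence plus a quadratic term. That term is integrated under $\mu$, where the moment assumption will be available.

## 4 SHARP BOUNDS FROM MODEL SAMPLES

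### 4.1 Upper and Lower Bounds

**Theorem 1** (Upper bound). *Suppose $2<q\le4$, $m_q(P)\le B<\infty$, and $\mathrm{KL}(P\|Q)\le\kappa<\infty$. For every $M\ge2$ and $R>0$,*

$$\|\widehat v_R-v_0\|_Q\le e^\delta\big[3BR^{2-q}+R^2(2\kappa+M^{-1})\big].\tag{4}$$

*In particular, for $B>0$ and $R_{\mathrm{bd}}=(B/(\kappa+M^{-1}))^{1/q}$,*

$$\|\widehat v_{R_{\mathrm{bd}}}-v_0\|_Q\le5e^\delta B^{2/q}(\kappa+M^{-1})^{(q-2)/q}.\tag{5}$$

*When $B$ and $\kappa$ are valid for $P_X$-almost every $x$, the same bounds hold with the squared error also averaged over an independent $X\sim P_X$.*

Proof in Appendix A.2.

Inequality (4) implies the source paper's bound (13) with $C_q=3$, because that bound has an additional nonnegative term. Inequality (5) is its bound (14) with $C_q=5$. As there, nothing is assumed about the moments of $Q$.

For the converse, let $b=\mathbb E|\sqrt{1-e^{-\delta}}(\xi-\xi')|^q$, where $\xi,\xi'$ are independent standard normal variables, and define

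$$\mathfrak C=\{(P_0,Q):\ m_q(\mathsf SP_0)\le B,\ \ \mathrm{KL}(\mathsf SP_0\|Q)\le\kappa\}.$$

**Theorem 2** (Minimax lower bound). *Suppose $2<q\le4$, $M\ge2$, $0\le\kappa<\infty$, and $B\ge2^qb$. Every measurable $\widetilde v:\mathbb R^M\to\mathbb R$ satisfies*

$$\sup_{(P_0,Q)\in\mathfrak C}\|\widetilde v-\mathrm{Var}(P_0)\|_Q\ge\tfrac1{64}\,e^\delta B^{2/q}\min\{1,\kappa+M^{-1}\}^{(q-2)/q}.\tag{6}$$

Proof in Appendix A.3.

The source paper uses the same class and assumes $\kappa\le1/4$. Then $\kappa+M^{-1}<1$, so (6) is its bound (16) with $c_q=1/64$. When $\kappa+M^{-1}>1$, the zero estimator matches (6) up to a constant, because (1) and Jensen's inequality give $v_0\le e^\delta B^{2/q}/2$.

### 4.2 Comparison with the Earlier Proof

Table 1 lists the steps that change.

**Table 1: Steps in the two proofs.** Equation numbers refer to Appendix B of the source paper.

| Step | Source paper | This note |
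|---|---|---|
| Divergence facts | $H^2\le\mathrm{KL}$ and subadditivity of $H^2$ on products | Additivity of KL |
| Change of measure | A two-sided mean bound and a second-moment bound, (28) | One one-sided bound, applied once |
| Sampling error | Hoeffding decomposition, (29) | A count of overlapping pairs |
| Assembling the upper bound | Three bias terms and two deviation terms, recombined in (31)–(33) | One pointwise inequality, integrated |
| Hard instances | Two pairs, with different atom locations | One pair |
| Assembling the lower bound | Two risk arguments, their maximum, and the case $\kappa=0$ | One triangle inequality |

The right side of (4) is affine in $(B,\kappa)$, which also shortens the passage to average budgets. Bound the mean absolute error at each $x$ by (4), using the moment and divergence at that $x$, and integrate:

$$\mathbb E|\widehat v_R(X)-v_0(X)|\le e^\delta\Big[3R^{2-q}\,\mathbb E_Xm_q(P^X)+R^2\big\{2\,\mathbb E_X\mathrm{KL}(P^X\|Q^X)+M^{-1}\big\}\Big].$$

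This is Proposition 3 of the source paper, with explicit constants.

## 5 CONCLUSION

The sharp rate for variance estimation from model samples follows from one test function and one pair of instances. The argument covers the original estimator at every radius and the whole original parameter range, with constants independent of $q$. We have not optimized these constants. The source paper's KL bound for the sampler and its validation guarantee are separate results, which are neither used nor reproved here.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A PROOFS OF THE SHARP BOUNDS

### A.1 Change of Measure

*Proof of Lemma 1.* We may assume that the divergence is finite. Let $\rho=\mathrm d\mu/\mathrm d\nu$, which is positive $\mu$-almost everywhere. Since $\log z\le z-1$,

$$-\log\rho=\log\frac{1-g}{\rho}+\log\frac1{1-g}\le\frac{1-g}\rho-1+\frac g{1-g}.$$

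Integrate against $\mu$ and use $\mu[(1-g)/\rho]=\int_{\{\rho>0\}}(1-g)\,\mathrm d\nu\le1-\nu[g]$. □

### A.2 Upper Bound from One Test Function

*Proof of Theorem 1.* Let $\mu=P^{\otimes2}$ and $\nu=Q^{\otimes2}$. Log-likelihood ratios add over coordinates, so $\mathrm{KL}(\mu\|\nu)\le2\kappa$. Define

$$d(y,y')=\frac{|y-y'|}R,\qquad h=\tfrac12\min\{d^2,1\},\qquad U=\frac{\widehat C_R}{R^2},\qquad\theta=\mu[d^2/2]=\frac{\mathrm{Var}(P)}{R^2}.$$

The statistic $U$ is the average of $h$ over all sample pairs, so $\mathbb EU=\nu[h]$. Disjoint pairs are independent. Each pair overlaps $2M-3$ pairs, counting itself, and each resulting covariance is at most $\nu[h^2]$. Hence

$$\mathrm{Var}(U)\le(2M-3)\binom M2^{-1}\nu[h^2]\le\frac4M\,\nu[h^2]\le\big(\nu[h^2]+M^{-1}\big)^2.$$

Choose $s\in\{-1,1\}$ with $|\nu[h]-\theta|=s(\nu[h]-\theta)$, and set $g=sh+h^2$. Then

$$\|U-\theta\|_Q\le|\nu[h]-\theta|+\sqrt{\mathrm{Var}(U)}\le\nu[g]-s\theta+M^{-1}.\tag{7}$$

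We have $|g|\le\frac32h\le\frac34$. Also $|h-d^2/2|\le d^q/2$ and $h^2\le d^q/4$, as one sees from $2<q\le4$ by considering $d\le1$ and $d>1$. Therefore, pointwise,

$$\frac g{1-g}=g+\frac{g^2}{1-g}\le sh+10h^2\le\frac{sd^2}2+3d^q.\tag{8}$$

Lemma 1 and (8) give $\nu[g]\le s\theta+3BR^{-q}+2\kappa$, so (7) becomes

$$\|U-\theta\|_Q\le3BR^{-q}+2\kappa+M^{-1}.$$

By (1), (2), and $v_0\ge0$, we have $|\widehat v_R-v_0|\le e^\delta R^2|U-\theta|$. This proves (4), and substituting $R_{\mathrm{bd}}$ gives (5). For the averaged statement, square either bound and integrate over $x$. □

### A.3 Lower Bound from One Pair of Instances

*Proof of Theorem 2.* Put

$$u=\kappa+M^{-1},\qquad\varepsilon=1-e^{-u},\qquad a=\tfrac14e^{\delta/2}(B/\varepsilon)^{1/q}.$$

For $0\le t\le u$, let $G_t$ put mass $e^{-t}$ at $0$ and split the rest equally between $\pm a$. Write $Q_t=\mathsf SG_t$. Minkowski's inequality and $B\ge2^qb$ give

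$$m_q(Q_t)^{1/q}\le2e^{-\delta/2}a\,\varepsilon^{1/q}+b^{1/q}\le B^{1/q}.$$

For $t\le t'$, comparing atoms shows that $G_t\le e^{t'-t}G_{t'}$ as measures. The Markov kernel $\mathsf S$ preserves this inequality, so $\mathrm dQ_t/\mathrm dQ_{t'}\le e^{t'-t}$. In particular,

$$\mathrm{KL}(Q_0\|Q_\kappa)\le\kappa,\qquad Q_\kappa^{\otimes M}\le e\,Q_u^{\otimes M}.\tag{9}$$

Thus $(G_0,Q_\kappa)$ and $(G_u,Q_u)$ both lie in $\mathfrak C$, the latter with zero divergence. Their target variances are $0$ and $\Delta=\varepsilon a^2=\frac1{16}e^\delta B^{2/q}\varepsilon^{(q-2)/q}$. If $r$ denotes the supremum in (6), the triangle inequality and (9) give

$$\Delta\le\|\widetilde v\|_{Q_\kappa}+\|\widetilde v-\Delta\|_{Q_\kappa}\le\|\widetilde v\|_{Q_\kappa}+\sqrt e\,\|\widetilde v-\Delta\|_{Q_u}\le(1+\sqrt e)\,r.$$

Now (6) follows from $\varepsilon\ge u/(1+u)\ge\frac12\min\{1,u\}$, together with $(q-2)/q\le\frac12$ and $\sqrt2(1+\sqrt e)<4$. □
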